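# Sharp Condition Numbers for Underparameterized Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The slow convergence of Gradient Descent on attention models has been attributed to the ill-conditioning of the loss near sparse solutions. The known bound on the condition number is one-sided and requires the important keys to avoid a common subspace. We remove this requirement, and we then determine the condition number from both sides for Gaussian tokens. Consider $N$ examples of $n$ tokens in dimension $d$, and a teacher with inverse temperature $\beta$. When attention is sparse, the condition number is $\beta^2(1+T\log d)\,e^{(2\pm\varepsilon)T}$ up to constants, where $T$ is an explicit quantity of order $\beta d/(N\sqrt{\log n})$. It is therefore quadratic in $\beta$ when data are plentiful and exponential when they are scarce. When attention is diffuse, it is a power of $n$, which we compute. This power decreases as attention sharpens and vanishes at the onset of sparsity.

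## 1 Introduction

Transformers are difficult to train with Gradient Descent (GD), and several explanations point to the softmax. Hoffmann et al. (2024) linked it to plateaus in the training loss, and Ormaniec et al. (2025) described how it shapes the Hessian of self-attention. Anonymous (n.d.) made the connection quantitative for a one-layer model with a trainable prompt. Their main result, Theorem 2, states that the Hessian $H_p$ at a global minimum satisfies

$$\kappa(H_p)\ge\Omega\left(\frac{a_I^2}{\rho_U^2+(n-s_{\min})a_U^2}\right).\tag{1}$$

Here $a_I$ and $a_U$ measure the attention given to important and unimportant tokens, and $\rho_U$ measures how far the important keys leak into a fixed subspace.

However, the ratio in (1) never exceeds $\rho_U^{-2}$. On Gaussian tokens, which are the data used in that paper's synthetic experiments, it stays bounded as attention becomes one-hot (Remark 4). It also has no matching upper bound and does not show the effect of the sample size. We therefore ask:

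*How large is the condition number of softmax attention, and what determines it?*

### 1.1 Paper Contributions

We work in the model of Anonymous (n.d.) and prove the following.

1. For arbitrary data, we give a lower bound that needs no subspace assumption and does not saturate (Theorem 1).
2. For arbitrary attention vectors and values, with the remaining token coordinates Gaussian, we bound both extreme eigenvalues from both sides (Theorem 2).
3. For Gaussian tokens and sparse attention, we determine the condition number, including the constant in its exponential growth rate. This is our main result (Theorem 3).
4. For Gaussian tokens and diffuse attention, we find its exact exponent in $n$. The condition number is not monotone in sparsity (Theorem 4).

**Notation.** We write $\phi$ for the softmax, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The condition number is $\kappa=\lambda_{\max}/\lambda_{\min}$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants, and $c,C$ may change from line to line. We write $\mathbb E[X;\mathcal G]$ for $\mathbb E[X\mathbf 1_{\mathcal G}]$.

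## 2 Preliminaries

**Problem Setting.** The data are $X_i\in\mathbb R^{n\times d}$ and $y_i\in\mathbb R$ for $i\in[N]$, with $n\ge2$. The keys are $K_i=X_iW$, the values are $u_i=X_iv$, and the loss is

$$\mathcal L(p)=\frac1N\sum_{i=1}^N\ell\big(\phi(K_ip)^\top u_i,\,y_i\big).$$

**Assumption A.** *Only $p$ is trained, $W$ is invertible, and $v\neq0$. The labels are $y_i=\phi(K_ip^\star)^\top u_i$ for some $p^\star$. The function $\ell(\cdot,y)$ is $C^2$, is minimized at $y$, and satisfies $0<m\le\ell''\le L$.*

This assumption is in force throughout.

**Jacobian of the Softmax Function.** For a probability vector $a$, let $J=\operatorname{diag}(a)-aa^\top$ and $\bar u=a^\top u$. Then $(Ju)_j=a_j(u_j-\bar u)$, and these entries sum to zero. The number $u^\top Ju$ is the variance of $u$ under $a$. Since $\operatorname{tr}J=1-\|a\|^2$, we have

$$J^2\preceq J,\qquad \|J\|_F\le\operatorname{tr}J\le1,\qquad 1-a_{\max}\le\operatorname{tr}J\le2(1-a_{\max}).\tag{2}$$

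Moreover, $J_{jj}\ge a_j/2$ whenever $a_j\le1/2$.

**The Hessian.** Let $a_i=\phi(K_ip^\star)$, let $J_i$ be the corresponding Jacobian, and put $g_i=X_i^\top J_iu_i$. Define

$$H_p=N\nabla^2\mathcal L(p^\star)=\sum_i\ell''(y_i,y_i)\,W^\top g_ig_i^\top W,\qquad H=\sum_ig_ig_i^\top .$$

The numbers $\kappa(H_p)$ and $\kappa(H)$ differ by a factor of at most $(L/m)\kappa(W^\top W)$. They coincide for the squared loss with $W=I$. Our two-sided results are stated for $H$.

**The hypotheses behind (1).** Each example has a nonempty set $S_i$ of important tokens, whose scores are at least those of the other tokens. Let $s_{\min}=\min_i|S_i|$, and let $\Gamma_{\max}$ be the largest score difference within any $S_i$. Let $a_I$ be the smallest weight of an important token and $a_U$ the largest weight of an unimportant one. The bound (1) assumes:

- **(B1)** There are a nonzero subspace $U$ and $\rho_U<1$ with $\|K_{i,S_i}x\|\le\rho_U\|K_{i,S_i^c}x\|$ for all $x\in U$ and all $i$.
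- **(B2)** $|u_{ij}-a_i^\top u_i|\ge\delta_{\min}>0$ for all $i$ and all $j\in S_i$.

## 3 Main Results

We begin with arbitrary data. We then keep the attention vectors arbitrary and randomize the coordinates that the teacher does not see. Finally, we evaluate the resulting bounds for Gaussian tokens. All proofs are in the appendix.

### 3.1 Ill-Conditioning Without Subspace Alignment

Define

$$\mathcal E_i=\sum_ja_{ij}\log\frac{\max_la_{il}}{a_{ij}},\qquad B_u=\max_{i,j,l}|u_{ij}-u_{il}|.$$

**Theorem 1 (Arbitrary data).** *If $p^\star\ne0$ and $H_p$ is nonsingular, then*

$$\kappa(H_p)\ge\frac mL\cdot\frac{\|p^\star\|^2}{\|W^{-1}v\|^2}\cdot\frac{\sum_i(u_i^\top J_iu_i)^2}{B_u^2\sum_i\mathcal E_i^2}.$$

*In particular, if (B2) holds and $a_U\le1/e$, then*

$$\kappa(H_p)\ge\frac{m\,s_{\min}^2\delta_{\min}^4}{L B_u^2\|W^{-1}v\|^2}\cdot\frac{a_I^2\,\|p^\star\|^2}{\min\{\log n,\ \Gamma_{\max}+(n-s_{\min})a_U\log(1/a_U)\}^2}.$$

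**Remark 1.** We always have $\|p^\star\|\ge\log(a_I/a_U)/(2\max_i\|K_i\|)$. With the other quantities fixed, the bound therefore diverges as $a_U\to0$, whatever the value of $\rho_U$. If $\Gamma_{\max}=0$, it has order at least $a_U^{-2}$. This is the order that (1) gives under perfect alignment.

### 3.2 Two-Sided Bounds for Arbitrary Attention

Rescaling $v$ does not change $\kappa(H)$, so we take $\|v\|=1$. Choose orthonormal coordinates in which

$$Wp^\star=\beta e_1,\qquad v=\cos\theta\,e_1+\sin\theta\,e_2,\qquad\beta\ge0,\quad\theta\in[0,\pi].$$

Write $X_i=[z_i,w_i,\tilde X_i]$, where $\tilde X_i$ has $k=d-2$ columns. Then $a_i=\phi(\beta z_i)$ and $u_i=\cos\theta\,z_i+\sin\theta\,w_i$. We call the entries of $z_i$ the scores. Each example is summarized by

$$r_i=\|J_iu_i\|,\qquad h_i=(z_i^\top J_iu_i,\ w_i^\top J_iu_i)^\top\in\mathbb R^2 .$$

For a threshold $t>0$, define

$$\mathsf{df}(t)=\sum_i\min\{1,r_i^2/t\},\qquad A(t)=\sum_i\min\{1,t/r_i^2\}\,h_ih_i^\top,$$

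$$\lambda(t)=\min\{t\,\mathsf{df}(t),\ \lambda_{\min}(A(t))\},\qquad\Lambda=\sum_i\big(\|h_i\|^2+r_i^2\big)+k\max_ir_i^2 .$$

**Theorem 2 (Extreme eigenvalues).** *Let $N\ge d\ge4$. Fix any vectors $z_i,w_i$ with $r_i>0$, and let the entries of all $\tilde X_i$ be independent standard Gaussians. The following hold with absolute constants $c,C$.*

1. *With probability at least $1-Ce^{-ck}$, we have $c\Lambda\le\lambda_{\max}(H)\le C\Lambda$.*
2. *If $\mathsf{df}(t)\le k-1$, then $\mathbb E\lambda_{\min}(H)\le\lambda(t)$.*
3. *If $\mathsf{df}(t)\ge(1+\varepsilon)k$ with $0<\varepsilon\le1$, then $\lambda_{\min}(H)\ge c\varepsilon^2\lambda(t)$ with probability at least $1-Ce^{-c\varepsilon^2k}$.*

**Remark 2.** A perturbation of $p^\star$ can leave about $d$ predictions unchanged to first order. The flattest direction does this on the most sensitive examples. The smallest eigenvalue is therefore set by the threshold at which about $d$ examples are sensitive.

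### 3.3 The Condition Number for Gaussian Tokens

**Assumption G.** *For some $\varepsilon\in(0,1)$, we have $N\ge(1+\varepsilon)d$ and $\sin\theta\ge\varepsilon$. The entries of all $X_i$ are independent standard Gaussians.*

**Score gaps.** Order the scores of one example as $z_{(1)}>\dots>z_{(n)}$, and put

$$D_j=z_{(1)}-z_{(j)},\qquad\Delta=D_2,\qquad F(x)=\mathbb P(\Delta\le x),\qquad\mu=\mathbb Ez_{(1)}.$$

It is standard that $\mu>1/2$, that $\mu\asymp\sqrt{\log n}$, and that $\mu\sim\sqrt{2\log n}$ as $n\to\infty$.

**Lemma 1 (Gap bounds).** *For all $n\ge2$ and $x,y\ge0$,*

$$\mathbb E\,\#\{j\ge2:D_j\le x\}\le e^{\mu x}-1,$$

$$1-F(x)\ge e^{-\mu x-x^2/2},\qquad1-F(x+y)\le e^{-\mu y}\big(1-F(x)\big).$$

Define $\tau$ and $T$ by

$$F(\tau)=d/N,\qquad T=\beta\tau .$$

Lemma 1 gives $\mu\tau\le\log\frac N{N-d}\le\mu\tau+\tau^2/2$. Under Assumption G it follows that

$$T\asymp\frac{\beta d}{\mu N},\qquad\text{and}\qquad T\sim\frac\beta\mu\log\frac N{N-d}\quad\text{if }n\to\infty\text{ or }d/N\to0.\tag{3}$$

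**Theorem 3 (Sparse attention).** *For all $\varepsilon,\delta\in(0,1)$ there are $c,C,d_0>0$, depending only on $\varepsilon$ and $\delta$, with the following property. Suppose that Assumption G holds, $d\ge d_0$, $n\ge2$, and $\beta\ge(1+\varepsilon)\mu$. Then, with probability at least $1-\delta$,*

$$c\,\beta^2(1+T\log d)\,e^{(2-\varepsilon)T}\ \le\ \kappa(H)\ \le\ C\,\beta^2(1+T\log d)\,e^{(2+\varepsilon)T}.$$

The theorem separates three regimes. In the last row, $d$ and $T$ tend to infinity.

| Sample size | $\kappa(H)$ |
|---|---|
| $N\gtrsim\beta d\log d/\mu$ | $\Theta(\beta^2)$ |
| $\beta d/\mu\lesssim N\lesssim\beta d\log d/\mu$ | $\Theta\big(\beta^3d\log d/(\mu N)\big)$ |
| $N\ll\beta d/\mu$ | $\beta^2\log d\cdot e^{(2+o(1))T}$ |

**Remark 3.** The logarithm of the attention ratio $a_{\max}/a_{\min}$ has mean $2\beta\mu$. For fixed $n$ and enough data, the condition number is thus quadratic in the *logarithm* of this ratio. Exponential growth in $\beta$ comes from a shortage of examples whose two best tokens are nearly tied.

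**Remark 4.** Fix the data and let $\beta\to\infty$. The top token of each example is important and does not depend on $\beta$. The keys of these tokens span $\mathbb R^d$ almost surely, so $\rho_U$ is bounded away from zero, uniformly in $\beta$, $U$ and the sets $S_i$. The ratio in (1) therefore stays bounded, whereas Theorem 3 gives exponential growth.

We next consider the other side of the threshold $\beta=\mu$.

**Theorem 4 (Diffuse attention).** *Let $n,d\to\infty$ with $N\le n^{O(1)}$, and let Assumption G hold with fixed $\varepsilon$. Suppose that*

$$\frac{\beta}{\sqrt{2\log n}}\to b\in[0,1],\qquad\frac{\log(N/d)}{\log n}\to\alpha .$$

*Then $\log\kappa(H)/\log n$ converges in probability to*

$$\psi=1-2b^2+(2b-x_*)^2,\qquad x_*=\min\Big\{2b,\ \sqrt{1+\alpha},\ \frac{1+b^2}{2b}\Big\},$$

*where $x_*=0$ if $b=0$.*

**Remark 5.** The three branches of $\psi$ are $1-2b^2$, $\ 1-2b^2+(2b-\sqrt{1+\alpha})^2$, and $(1-b^2)^2/(4b^2)$. Each is decreasing on $(0,1)$. Hence $\psi$ falls from $1$ at $b=0$ to $0$ at $b=1$.

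The standard linearization argument transfers these results to GD.

**Corollary 1 (Local convergence rate).** *Let $p_s$ be the iterates of GD on $\mathcal L$ with constant step size $\eta$, and let $\kappa=\kappa(H_p)<\infty$. For every $s\ge1$,*

$$\min_{\eta>0}\ \limsup_{p_0\to p^\star}\frac{\|p_s-p^\star\|}{\|p_0-p^\star\|}=\Big(\frac{\kappa-1}{\kappa+1}\Big)^s .$$

**Interpretation.** With the best constant step size, halving the worst-case local error takes $\Theta(\kappa)$ steps. For bounded $L/m$ and well-conditioned $W$, this is $n^{1+o(1)}$ steps at uniform attention and $n^{o(1)}$ steps at $\beta=\sqrt{2\log n}$. Past this point the cost grows like $\beta^2$, up to a factor $\log d$, until $\beta$ reaches the order $\mu N/d$. It grows exponentially from then on.

## 4 Conclusion

We replaced a one-sided bound on the conditioning of softmax attention by a two-sided law for Gaussian tokens. Conditioning is poor for both diffuse and very sparse attention, and its severity in the sparse regime depends on the sample size. Our analysis concerns a neighborhood of the optimum and keeps $W$ and $v$ frozen. Within the window $\beta\sim\sqrt{2\log n}$, it determines the condition number only up to a factor $n^{o(1)}$. Joint training and the finer behavior in this window remain open.

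## References

Anonymous. Softmax-induced ill-conditioning in transformer models. Manuscript under double-blind review, n.d.

H. Chardon, M. Lerasle, and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

S. M. Emadi. Exact attention sensitivity and the geometry of transformer stability. arXiv:2602.18849, 2026.

A. Giorlandino and S. Goldt. Two failure modes of deep transformers and how to avoid them: a unified theory of signal propagation at initialisation. arXiv:2505.24333, 2025.

G. Goel, M. Soltanolkotabi, and P. Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514, 2026.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

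D. T. Hoffmann, S. Schrodi, J. Bratulić, N. Behrmann, V. Fischer, and T. Brox. Eureka-moments in transformers: Multi-step tasks reveal softmax induced optimization problems. In *ICML*, 2024.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.

F. Kuchelmeister and S. van de Geer. Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991, 2023.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

Z. Liao and M. W. Mahoney. Hessian eigenspectra of more realistic nonlinear models. arXiv:2103.01519, 2021.

W. Ormaniec, F. Dangel, and S. P. Singh. What does it mean to be a transformer? Insights from a theoretical Hessian analysis. In *ICLR*, 2025.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

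H. Saratchandran and S. Lucey. Conditioned initialization for attention. arXiv:2609.07086, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Related Work

**Conditioning of Attention.** The closest work is Anonymous (n.d.). We take from it the model, the formula for $H_p$, and the test vector $W^{-1}v$ used in Theorem 1. Emadi (2026) computes a norm of a single softmax Jacobian exactly. Saratchandran & Lucey (2026) use an upper bound on the condition number of an attention layer's Jacobian to design an initialization. Goel et al. (2026) prove fast convergence of a preconditioned method in a regime where attention is close to a linear map. To our knowledge, matching bounds on $\kappa(H_p)$ in terms of temperature and sample size were not known.

**Logistic Regression.** With Gaussian design and parameter norm $B$, the population logistic Hessian is flatter by a factor of order $B^2$ along the true parameter. This anisotropy is central to Kuchelmeister & van de Geer (2023) and Chardon et al. (2024). The latter identify the sample threshold $N\asymp Bd$ and bound the empirical Hessian from below beyond it. Our test direction $p^\star$, the factor $\beta^2$, and the threshold $\beta d/\mu$ are the attention counterparts of these ideas. Theorem 3 holds uniformly in the number of tokens and also gives the exponential rate below the threshold.

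**Random Energy Model.** The threshold $\sqrt{2\log n}$ and the counting of scores by level are due to Derrida (1981). Giorlandino & Goldt (2025) use this model to study attention at initialization. They find vanishing gradients on one side of the transition and entropy collapse on the other. Our results concern the extreme eigenvalues of the finite-sample Hessian at the optimum.

**Random Matrices.** The equation $\mathsf{df}(t)\approx k$ is a truncated analogue of the fixed-point equation for weighted sample covariance matrices, which Liao & Mahoney (2021) apply to Hessians. Lemma 2 uses the small-ball method of Koltchinskii & Mendelson (2015). Lemma 1 combines a Cameron–Martin shift with classical Gaussian inequalities.

## B Proof of Theorem 1

We have $K_iW^{-1}v=u_i$. The Rayleigh quotient at $W^{-1}v$ therefore gives

$$\lambda_{\max}(H_p)\ge m\sum_i(u_i^\top J_iu_i)^2/\|W^{-1}v\|^2 .$$

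Up to a common additive constant, the entries of $K_ip^\star$ equal $\log(a_{ij}/\max_la_{il})$. The entries of $J_iu_i$ sum to zero and are bounded in absolute value by $B_ua_{ij}$. Hence $|(K_ip^\star)^\top J_iu_i|\le B_u\mathcal E_i$. The Rayleigh quotient at $p^\star$ now gives

$$\lambda_{\min}(H_p)\le LB_u^2\sum_i\mathcal E_i^2/\|p^\star\|^2,$$

which proves the first claim.

Under (B2), we have $u_i^\top J_iu_i\ge s_{\min}a_I\delta_{\min}^2$. The number $\mathcal E_i$ is at most the entropy of $a_i$, and so at most $\log n$. The important tokens contribute at most $\Gamma_{\max}$ to $\mathcal E_i$ in total. Every other token contributes at most $a_U\log(1/a_U)$, because $x\log(1/x)$ increases on $(0,1/e]$. This proves the second claim. □

## C Proof of Theorem 2

The last $k$ coordinates of $g_i$ form the vector $\tilde X_i^\top J_iu_i\sim\mathcal N(0,r_i^2I_k)$. Thus

$$H=G^\top G,\qquad G=[Y,\ R\,\Xi],$$

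where $Y$ has rows $h_i^\top$, $R=\operatorname{diag}(r_i)$, and $\Xi$ is an $N\times k$ standard Gaussian matrix.

For a fixed $N\times N$ matrix $B$ and a standard Gaussian vector $g$, the inequalities of Gordon (1985) state that

$$\mathbb E\|Bg\|-\|B\|\sqrt k\le\mathbb E\sigma_{\min}(B\Xi)\le\mathbb E\|B\Xi\|\le\mathbb E\|Bg\|+\|B\|\sqrt k .$$

The Gaussian Poincaré inequality gives $(\mathbb E\|Bg\|)^2\ge\|B\|_F^2-\|B\|^2$. By Gaussian concentration, each of the following holds with probability at least $1-e^{-s^2/2}$:

$$\|B\Xi\|\le\|B\|_F+\|B\|(\sqrt k+s),\qquad\sigma_{\min}(B\Xi)\ge\sqrt{\|B\|_F^2-\|B\|^2}-\|B\|(\sqrt k+s).\tag{4}$$

**Part 1.** The upper bound follows from (4) with $B=R$ and $s=\sqrt k$.

For the lower bound, $\|G\|^2$ is at least each of the following: $\|Y\|_F^2/2$, $\ \|R\Xi\|_F^2/k$, and the squared norm of the row of $R\Xi$ with the largest $r_i$. For $c_j\ge0$ and independent standard Gaussians $\xi_j$, Laurent & Massart (2000) show that

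$$\mathbb P\Big(\sum c_j\xi_j^2\le\sum c_j-2\big(s\textstyle\sum c_j^2\big)^{1/2}\Big)\le e^{-s}.$$

Take $s=k/16$. Except with probability $2e^{-k/16}$, the last two quantities are at least $\frac12\sum_ir_i^2$ and $\frac k2\max_ir_i^2$.

**Part 2.** Let $S=\{i:r_i^2>t\}$ and $\sigma^2=\sum_{i\notin S}r_i^2$. Since $|S|\le k-1<N$,

$$0<\sigma^2=t\big(\mathsf{df}(t)-|S|\big)\le t(k-1-|S|).\tag{5}$$

In particular, $|S|\le k-2$.

First choose a unit vector $\zeta\in\ker\Xi_S$ as a function of $\Xi_S$. The other rows of $\Xi$ are independent of $\zeta$, so

$$\mathbb E\lambda_{\min}(H)\le\mathbb E\|G(0,\zeta)\|^2=\sigma^2\le t\,\mathsf{df}(t).$$

Next fix a unit vector $x\in\mathbb R^2$ and put $\zeta=-\Xi_S^\top(\Xi_S\Xi_S^\top)^{-1}R_S^{-1}Y_Sx$, with $\zeta=0$ if $S$ is empty. The vector $(x,\zeta)$ has norm at least one, and $G(x,\zeta)$ vanishes on $S$. The inverse Wishart mean is $\mathbb E(\Xi_S\Xi_S^\top)^{-1}=I/(k-|S|-1)$. Together with (5), this gives

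$$\mathbb E\|G(x,\zeta)\|^2=\sum_{i\notin S}(h_i^\top x)^2+\frac{\sigma^2}{k-|S|-1}\sum_{i\in S}\frac{(h_i^\top x)^2}{r_i^2}\le x^\top A(t)x .$$

Minimizing over $x$ completes this part.

**Part 3.** We may assume $\varepsilon\sqrt k\ge16\sqrt3$, since otherwise the claim is vacuous for large $C$. Multiply row $i$ of $G$ by $\min\{1,\sqrt t/r_i\}$, and call the result $\tilde G=[\tilde Y,\tilde R\Xi]$. Writing $f=\mathsf{df}(t)$, we have

$$H\succeq\tilde G^\top\tilde G,\qquad\tilde Y^\top\tilde Y=A(t),\qquad\|\tilde R\|^2\le t,\qquad\|\tilde R\|_F^2=tf .$$

Let $P$ project onto the orthogonal complement of the range of $\tilde Y$. This range has dimension at most two, so $\|P\tilde R\|_F^2\ge t(f-2)$. Also $\sqrt f-\sqrt k\ge\varepsilon\sqrt f/4$. Apply (4) to $P\tilde R$ with $s=\varepsilon\sqrt k/16$, and to $\tilde R$ with $s=\sqrt k$. With the stated probability,

$$\sigma_{\min}(P\tilde R\Xi)\ge\tfrac\varepsilon8\sqrt{tf},\qquad\|\tilde R\Xi\|\le3\sqrt{tf}.$$

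Fix $(x,\zeta)$ and put $Q=\|\tilde G(x,\zeta)\|$. Projecting by $P$ gives $\sqrt{tf}\,\|\zeta\|\le8Q/\varepsilon$. The triangle inequality then gives $\|\tilde Yx\|\le25Q/\varepsilon$. Therefore

$$\lambda(t)\big(\|x\|^2+\|\zeta\|^2\big)\le\|\tilde Yx\|^2+tf\|\zeta\|^2\le689\,Q^2/\varepsilon^2.\qquad\square$$

## D Proof of Lemma 1

For any real $x$, shifting the $j$-th Gaussian coordinate by $x$ yields

$$\sum_j\mathbb P\Big(z_j+x>\max_{l\ne j}z_l\Big)=\sum_j\mathbb E\big[e^{xz_j-x^2/2};\,z_j=z_{(1)}\big]=e^{-x^2/2}\,\mathbb Ee^{xz_{(1)}}.\tag{6}$$

For $x\ge0$, the left side equals $1+\mathbb E\#\{j\ge2:D_j\le x\}$. The maximum is a 1-Lipschitz function, so Gaussian concentration gives $\mathbb Ee^{xz_{(1)}}\le e^{\mu x+x^2/2}$. This proves the first bound.

Replacing $x$ by $-x$ in (6) gives

$$1-F(x)=e^{-x^2/2}\,\mathbb Ee^{-xz_{(1)}}\qquad(x\ge0).$$

The second bound follows from Jensen's inequality.

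Finally, $1-F(x)=n\,\mathbb P(z_1-x>\max_{l\ge2}z_l)$, and this inequality defines a convex set of pairs $(z,x)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log(1-F)$ is concave. Its derivative at zero is $-\mu$, which proves the third bound. □

## E A Small-Ball Bound for the Smallest Eigenvalue

From now on Assumption G holds, and we apply Theorem 2 conditionally on all $(z_i,w_i)$. We drop the index $i$ when discussing one example, and write $h=(h^{(1)},h^{(2)})$. The symbols $\mathbb E_w$ and $\mathbb P_w$ refer to $w$ with the scores $z$ fixed.

**Lemma 2.** *Let $\xi\in(0,1]$ and $\sigma_1,\sigma_2,B>0$. Let $\mathcal G_1,\mathcal G_2$ be events determined by $z$, with probabilities $\pi_1,\pi_2$. Suppose that:*

- *$N\pi_1\ge(1+\xi)d$, and $\|J\|_F\ge\sigma_1$ on $\mathcal G_1$;*
- *$N\pi_2\ge\xi d$, and $\min\{\|J\|_F,\|Jz\|\}\ge\sigma_2$ on $\mathcal G_2$;*
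- *$\mathbb P(r>B\mid\mathcal G_2)\le1/300$.*

*Then, with probability at least $1-C/\sqrt d$,*

$$\lambda_{\min}(H)\ge cN\min\big\{\pi_1\sigma_1^2,\ \pi_2\sigma_2^2\min\{1,\sigma_1^2/B^2\}\big\},$$

*where $c$ and $C$ depend only on $\varepsilon$ and $\xi$.*

*Proof.* **Choice of the threshold.** Let $\lambda_j$ be the eigenvalues of $J$. Adding a mean to a Gaussian can only decrease the Laplace transform of its square. Hence, for $\omega>0$,

$$\mathbb E_we^{-\omega r^2}\le\prod_j(1+2\omega\varepsilon^2\lambda_j^2)^{-1/2}\le(2\omega\varepsilon^2\|J\|_F^2)^{-1/2}.$$

Markov's inequality with $\omega=(2s^2\varepsilon^2\|J\|_F^2)^{-1}$ gives $\mathbb P_w(r\le s\varepsilon\|J\|_F)\le2s$.

Put $\sigma'=\xi\varepsilon\sigma_1/12$. The number of examples in $\mathcal G_1$ with $r\ge\sigma'$ is binomial, with mean at least $(1-\xi/6)N\pi_1$. By Chebyshev's inequality, except with probability $C/d$, this number is at least

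$$N_1:=(1-\xi/4)N\pi_1\ge(1+\xi/2)d .$$

Set $t=\sigma'^2N_1/((1+\xi/2)d)$. On this event,

$$t\ge\sigma'^2,\qquad\mathsf{df}(t)\ge N_1\sigma'^2/t=(1+\xi/2)d,\qquad t\,\mathsf{df}(t)\gtrsim N\pi_1\sigma_1^2 .\tag{7}$$

**The matrix $A(t)$.** Fix a unit vector $x\in\mathbb R^2$. Given $z$, the variable $x^\top h$ is a quadratic polynomial in $w$. On $\mathcal G_2$, its variance is

$$(x_1\sin\theta+x_2\cos\theta)^2\|Jz\|^2+2x_2^2\sin^2\theta\,\|J\|_F^2\ge\varepsilon^4\sigma_2^2/2 .$$

Indeed, the matrix with rows $(\sin\theta,\cos\theta)$ and $(0,\sin\theta)$ has determinant at least $\varepsilon^2$ and norm at most $\sqrt2$.

By Gaussian hypercontractivity, a polynomial $Q$ of degree at most two satisfies $\mathbb EQ^4\le81(\mathbb EQ^2)^2$. The Paley–Zygmund inequality then gives

$$\mathbb P(Q^2\ge\mathbb EQ^2/4)\ge1/144 .\tag{8}$$

Consequently,

$$\mathbb P\big(|x^\top h|\ge\varepsilon^2\sigma_2/3,\ r\le B\ \big|\ \mathcal G_2\big)\ge\tfrac1{144}-\tfrac1{300}>\tfrac1{300}.$$

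As $x$ varies, these events form a class of bounded VC dimension, since each is a union of two half-spaces intersected with a fixed set. For such a class, the expected uniform deviation of the frequencies in $N'$ independent trials is at most $C/\sqrt{N'}$ (Vershynin, 2018, Section 8.3).

Except with probability $C/d$, at least $N\pi_2/2$ examples lie in $\mathcal G_2$. Given their indices, they are independent draws from the conditional law. Thus, except with probability $C/\sqrt d$, the event above holds for at least a fraction $1/600$ of them, simultaneously for every $x$. It follows that

$$\lambda_{\min}(A(t))\gtrsim N\pi_2\sigma_2^2\min\{1,t/B^2\}.$$

Combining this with (7) and part 3 of Theorem 2 proves the lemma. □

## F Proof of Theorem 3

Constants in this section depend only on $\varepsilon$ and $\delta$. We use a fixed number of high-probability events. Each can be given failure probability at most $\delta/30$ by adjusting the constants and $d_0$.

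Set

$$\gamma=\varepsilon/8,\qquad\beta'=(1-\gamma)\beta,\qquad M=N\mu/\beta .$$

Then $\beta'-\mu\ge\varepsilon\beta/4$ and $\beta>1/2$. By (3), we have $\mu\tau\asymp d/N$ and $MT\asymp d$.

Relabel the tokens in decreasing order of score. The vector $w$ remains standard Gaussian and independent of $z$. Put $q=Ju$ and $\bar D=\sum_ja_jD_j$.

### F.1 Moment Bounds

For $0\le x\le2\tau$, Lemma 1 gives

$$\mathbb E\sum_{j:D_j>x}e^{-\beta'D_j}\le\int_x^\infty\beta'e^{-\beta'y}(e^{\mu y}-1)\,dy=e^{-\beta'x}\,\frac{\beta'(e^{\mu x}-1)+\mu}{\beta'-\mu}\lesssim\frac\mu\beta(1+\beta x)e^{-\beta'x}.\tag{9}$$

Since $a_j\le e^{-\beta D_j}$, we also have

$$a_j(1+D_j)\lesssim e^{-\beta'D_j},\qquad a_j(D_j^2+D_j^4)\lesssim\beta^{-2}e^{-\beta'D_j}.\tag{10}$$

By (2), $\|Jz\|^2\le z^\top Jz\le\sum_ja_jD_j^2$ and $\operatorname{tr}J\le2\sum_{j\ge2}a_j$. Integrating over $w$ gives

$$\mathbb E_wr^2\le\|Jz\|^2+\operatorname{tr}J,\qquad\mathbb E_w(h^{(2)})^2\le\|Jz\|^2+3\operatorname{tr}J,$$

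$$\mathbb E_w(h^{(1)})^2\le(z^\top Jz)^2+\|Jz\|^2\le\sum_ja_j(D_j^4+D_j^2).$$

Using (10), and (9) with $x=0$, we obtain

$$\mathbb Er^2+\mathbb E\|h\|^2\lesssim\mu/\beta,\qquad\mathbb E(h^{(1)})^2\lesssim\mu/\beta^3 .\tag{11}$$

We also need two truncated moments. Both use

$$\mathbb E_w(u_j-\bar u)^2\le2+D_j^2+\bar D^2 .\tag{12}$$

The entries of $q$ sum to zero, so $r\le2\sum_{j\ge2}|q_j|$. Hence $\mathbb E_wr\lesssim\sum_{j\ge2}a_j(1+D_j)$, and for $0\le x\le2\tau$,

$$\mathbb E[r;\Delta>x]\lesssim\frac\mu\beta(1+\beta x)e^{-\beta'x}.\tag{13}$$

Next write $h^{(1)}=-\sum_{j\ge2}D_jq_j$ and split the sum at $D_j=2\tau$. Applying Cauchy–Schwarz to each part gives

$$(h^{(1)})^2\le8\tau^2r^2\,\#\{j\ge2:D_j\le2\tau\}+2\sum_{D_j>2\tau}a_jD_j^2(u_j-\bar u)^2 .$$

We have $\bar D^2\le\sum_ja_jD_j^2$. Moreover, $D^2$ and $D^2\mathbf 1_{\{D>2\tau\}}$ are nondecreasing in $D$, so their covariance under $a$ is nonnegative. Therefore

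$$\bar D^2\sum_{D_j>2\tau}a_jD_j^2\le\sum_{D_j>2\tau}a_jD_j^4 .$$

Lemma 1 and equations (9), (10) and (12) now give, for every $t>0$,

$$\mathbb EA(t)_{11}\lesssim Nt\mu\tau^3+\frac{N\mu}{\beta^3}(1+T)e^{-2(1-\gamma)T}=\frac M{\beta^2}\Big(tT^3+(1+T)e^{-2(1-\gamma)T}\Big).\tag{14}$$

Finally, $1-F(\tau)\ge\varepsilon/2$. For $0\le x\le\tau$ and $0\le y\le\tau+1/\beta$, Lemma 1 thus gives

$$F(x+y)-F(x)\ge(1-F(x))(1-e^{-\mu y})\gtrsim\mu y .\tag{15}$$

### F.2 Upper Bound on the Smallest Eigenvalue

We claim that, with high probability,

$$\lambda_{\min}(H)\lesssim M\beta^{-2}e^{-(2-5\gamma)T}.\tag{16}$$

If $T\le1$, this follows from $\lambda_{\min}(H)\le\sum_i(h_i^{(1)})^2$, equation (11) and Markov's inequality.

Suppose $T>1$. Put $x=(1-\gamma)\tau$ and $\sqrt t=Ke^{-(1-\gamma)^2T}$, where $K$ is a large constant. Since $\min\{1,r^2/t\}\le r/\sqrt t$, equations (13) and (15) give

$$\mathbb E\,\mathsf{df}(t)\le NF(x)+\frac N{\sqrt t}\,\mathbb E[r;\Delta>x]\le(1-c)d+\frac{Cd}K\le(1-c/2)d .$$

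The variable $\mathsf{df}(t)$ is a sum of independent terms in $[0,1]$, so its variance is at most $d$. Hence $\mathsf{df}(t)\le k-1$ with high probability. Part 2 of Theorem 2 and (14) show that

$$\mathbb E\big[\lambda_{\min}(H);\ \mathsf{df}(t)\le k-1\big]\le\mathbb EA(t)_{11}\lesssim M\beta^{-2}T^3e^{-(2-4\gamma)T}.$$

Markov's inequality proves (16).

### F.3 Upper Bound on the Largest Eigenvalue

We first bound the tail of $r^2\le\|Jz\|^2+\|Jw\|^2$. A token with $D_j>2\log n/\beta$ satisfies $a_jD_j^2\lesssim\beta^{-2}e^{-\beta D_j/2}\le\beta^{-2}/n$. Since $\log n\lesssim\beta^2$, it follows that

$$\|Jz\|^2\le\sum_ja_jD_j^2\le\frac{2\log n}\beta\bar D+C\lesssim\beta\bar D+1 .$$

Jensen's inequality and (9) give

$$\mathbb E\big[e^{\gamma\beta\bar D}-1\big]\le\mathbb E\sum_{j\ge2}e^{-\beta'D_j}\lesssim\mu/\beta .$$

For the second term, let $\lambda_j\in[0,1]$ be the eigenvalues of $J$. Then

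$$\mathbb E_we^{\|Jw\|^2/4}=\prod_j(1-\lambda_j^2/2)^{-1/2}\le e^{\|J\|_F^2/2}\le1+\operatorname{tr}J,$$

and $\mathbb E\operatorname{tr}J\lesssim\mu/\beta$.

By Markov's inequality, $\mathbb P(r^2>y)\lesssim(\mu/\beta)e^{-cy}$ for $y\ge C$. A union bound gives $\max_ir_i^2\lesssim\log(2+M)$ with high probability. Note that $d\log(2+M)\le d\log d+M+2$. Equation (11) and part 1 of Theorem 2 therefore give, with high probability,

$$\lambda_{\max}(H)\lesssim M+d\log d .\tag{17}$$

### F.4 Lower Bounds on Both Eigenvalues

Let $Z=\sum_je^{-\beta D_j}$, so that $a_1=1/Z$ and $a_2=e^{-\beta\Delta}/Z$. For a constant $K\ge2$, define

$$\mathcal B=\{Z>K\}\cup\{\Delta<1/(K\beta)\}.$$

Equation (9) gives $\mathbb E[Z-1]\lesssim\mu/\beta$, and Lemma 1 gives $F(x)\le e^{\mu x}-1$. Thus $N\,\mathbb P(\mathcal B)\le CM/K$.

Put $x_0=\gamma\tau+1/\beta$, so that $N\mu x_0\asymp d+M$. Define

$$\mathcal G_1=\{\Delta\le\tau+x_0\}\setminus\mathcal B,\qquad\mathcal G_2=\{\Delta\le x_0\}\setminus\mathcal B .$$

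For $K$ large enough, (15) yields

$$N\pi_1\ge d+c(d+M),\qquad N\pi_2\ge c(d+M).$$

On $\mathcal G_1$, we have $\|J\|_F\ge J_{22}\ge a_2/2\gtrsim e^{-(1+\gamma)T}$. On $\mathcal G_2$, we have

$$\|J\|_F\ge J_{22}\gtrsim e^{-\gamma T},\qquad\|Jz\|\ge(Jz)_1=a_1\bar D\ge a_1a_2\Delta\gtrsim e^{-\gamma T}/\beta .$$

By (11), $\mathbb P(r>B\mid\mathcal G_2)\le\mathbb Er^2/(B^2\pi_2)\le C/B^2$. Lemma 2 therefore applies with $\sigma_1\asymp e^{-(1+\gamma)T}$, $\sigma_2\asymp e^{-\gamma T}/\beta$, and a constant $B$. With high probability,

$$\lambda_{\min}(H)\gtrsim M\beta^{-2}e^{-(2+4\gamma)T}.\tag{18}$$

With high probability, at least $c(d+M)$ examples lie in $\mathcal G_2$. Condition on all the scores. For each such example, $r\ge|q_2|$, where $q_2$ is Gaussian with standard deviation at least $\varepsilon J_{22}\gtrsim e^{-\gamma T}$. These values of $r$ thus stochastically dominate independent copies of $ce^{-\gamma T}|g|$, with $g$ a standard Gaussian. Hence, with high probability,

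$$\sum_ir_i^2\gtrsim(d+M)e^{-2\gamma T},\qquad\max_ir_i^2\gtrsim e^{-2\gamma T}\log d .$$

Part 1 of Theorem 2 gives

$$\lambda_{\max}(H)\gtrsim(M+d\log d)\,e^{-2\gamma T}.\tag{19}$$

**Collecting.** We have $M+d\log d\asymp M(1+T\log d)$. Dividing (19) by (16) gives the lower bound with exponent $(2-7\gamma)T$. Dividing (17) by (18) gives the upper bound with exponent $(2+4\gamma)T$. Since $\gamma=\varepsilon/8$, the theorem follows. □

## G Proof of Theorem 4

Put $\nu=\sqrt{2\log n}$ and $\mathcal Z=\sum_je^{\beta z_j}$. Fix a small $\gamma>0$, which tends to zero at the end. In this section, "with high probability" means with probability tending to one. Define

$$\Phi(x)=1-x^2+2\min\{0,\ 2bx-1-b^2\}.$$

This function is concave. Its maximum on $[0,\sqrt{1+\alpha}]$ is attained at $x_*$ and equals $-\psi$.

For bounded $x\ge0$, a unit interval within bounded distance of $x\nu$ has Gaussian measure $n^{-x^2+o(1)}$. A score in such an interval satisfies $e^{\beta z_j}=n^{2bx+o(1)}$. We will use three facts.

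- **(a)** With high probability $\mathcal Z\le n^{1+b^2+\gamma}$, because $\mathbb E\mathcal Z=ne^{\beta^2/2}$.
- **(b)** If $b<1$, then $\mathcal Z\ge n^{1+b^2-\gamma}$ except with probability $n^{-\omega(1)}$. This follows from a Chernoff bound, since the number of scores above $b\nu$ is binomial with mean $n^{1-b^2+o(1)}$.
- **(c)** With high probability $\max_jz_j\le\nu$.

**The largest eigenvalue.** Except with probability $n^{-\omega(1)}$, all entries of $z$ and $w$ are at most $\log n$ in absolute value. In that case $r\le3\|a\|\log n$ and $\|h\|\le C\log^2n$. A union bound and Theorem 2 give $\lambda_{\max}(H)\le Nn^{o(1)}$ with high probability.

If $b<1$, facts (b) and (c) give $a_{\max}\le n^{-(1-b)^2+\gamma+o(1)}\le1/2$ with high probability. Then $\mathbb E_wh^{(2)}=\sin\theta\operatorname{tr}J\ge\varepsilon/2$. By (8) and the law of large numbers,

$$\lambda_{\max}(H)\ge\sum_i(h_i^{(2)})^2\gtrsim N$$

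with high probability. For $b=1$, the required lower bound on $\kappa(H)$ is trivial, since $\psi=0$. It therefore remains to show that $\lambda_{\min}(H)=Nn^{-\psi+O(\gamma)}$ with high probability.

**Upper bound on the smallest eigenvalue.** Call an example *regular* if all entries of $z$ and $w$ are at most $\log n$ in absolute value and, when $b<1$, also

$$\mathcal Z\ge n^{1+b^2-\gamma},\qquad\max_jz_j\le(\sqrt{1+\alpha}+\gamma)\nu .$$

An example is irregular with probability at most $n^{-\alpha-2\gamma}+n^{-\omega(1)}=o(d/N)$.

For $b<1$, a regular example satisfies $a_j\le\min\{1,e^{\beta z_j}n^{-1-b^2+\gamma}\}$. Divide the allowed nonnegative scores into $O(\nu)$ unit intervals. The interval at $x\nu$ contributes at most $n^{\Phi(x)+O(\gamma)}$ to $\mathbb E[\|a\|^2;\text{regular}]$. The negative scores contribute at most $n^{\Phi(0)+O(\gamma)}$. Hence, for large $n$,

$$\mathbb E[r^2;\text{regular}]\le V:=n^{-\psi+C\gamma}.\tag{20}$$

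For $b=1$, this bound is immediate from $r\le3\log n$.

Take $t=4NV/d$. Then $\mathbb E\,\mathsf{df}(t)\le o(d)+d/4$, so $\mathsf{df}(t)\le k-1$ with high probability by Chebyshev's inequality. On this event $\lambda(t)\le td=4NV$. Part 2 of Theorem 2 and Markov's inequality give $\lambda_{\min}(H)\le Nn^{-\psi+O(\gamma)}$ with high probability.

**Lower bound on the smallest eigenvalue.** We construct an event $\mathcal G$ determined by $z$, with probability $\pi$, and a number $\sigma$ such that

$$N\pi\ge(1+\varepsilon/2)d,\qquad\min\{\|J\|_F,\|Jz\|\}\ge\sigma\ \text{ on }\mathcal G,\qquad\pi\sigma^2\ge n^{-\psi-O(\gamma)}.\tag{21}$$

*Case 1: $x_*\le1$.* Put $x=\max\{x_*-\gamma,0\}$. Let $\mathcal G$ be the event that the bound in (a) holds and that each of the intervals

$$[x\nu,\ x\nu+1],\qquad[x\nu+2,\ x\nu+3]$$

contains at least $n^{1-x^2-\gamma}$ scores. Since $x\le1-\gamma$, we have $\pi\to1$.

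On $\mathcal G$, every token in these intervals has weight at least $n^{2bx-1-b^2-O(\gamma)}$. No token in the first interval has the top score, so these tokens satisfy $J_{jj}\ge a_j/2$. One of the two intervals lies at distance at least $1/2$ from $a^\top z$, so its tokens satisfy $|(Jz)_j|\ge a_j/2$. Summing squares proves (21) with $\sigma^2=n^{\Phi(x)-O(\gamma)}$.

*Case 2: $x_*>1$.* Here $1/2<b<1$. Put $x=x_*-\gamma$, with $\gamma$ small enough that $x>1$. Let $\mathcal G$ be the event that:

- one score lies in $[x\nu,x\nu+1]$;
- all other scores are at most $\nu$;
- the other scores contribute between $n^{1+b^2-\gamma}$ and $n^{1+b^2+\gamma}$ to $\mathcal Z$.

Facts (a)–(c), applied to $n-1$ scores, give $\pi=n^{1-x^2+o(1)}$. Since $x^2<1+\alpha$, we have $N\pi/d\to\infty$.

We have $2bx\le1+b^2-2b\gamma$ and $2b>1$. On $\mathcal G$, the top weight therefore satisfies

$$n^{2bx-1-b^2-O(\gamma)}\le a_1\le1/2$$

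for large $n$. Thus $J_{11}\ge a_1/2$. Also $\Delta\ge(x-1)\nu\to\infty$, so $(Jz)_1\ge a_1(1-a_1)\Delta\ge a_1$. This proves (21) with $\pi\sigma^2=n^{\Phi(x)-O(\gamma)}$.

In both cases, put $B^2=n^\gamma V/\pi$. Since $\pi\ge d/N$, equation (20) gives

$$\mathbb P(r>B\mid\mathcal G)\le\frac{\mathbb P(\text{irregular})}{\pi}+n^{-\gamma}\to0 .$$

By (21), $\sigma^2/B^2\ge n^{-O(\gamma)}$. Lemma 2 with $\mathcal G_1=\mathcal G_2=\mathcal G$ now gives $\lambda_{\min}(H)\ge Nn^{-\psi-O(\gamma)}$ with high probability. Letting $\gamma\to0$ completes the proof. □

## H Proof of Corollary 1

The GD map is continuously differentiable and fixes $p^\star$. Its $s$-fold composition has derivative $(I-\eta H_p/N)^s$ at $p^\star$. This matrix is symmetric, so the limit superior equals

$$\max\big\{|1-\eta\lambda_{\min}(H_p)/N|,\ |1-\eta\lambda_{\max}(H_p)/N|\big\}^s .$$

The minimum over $\eta$ is attained at $\eta=2N/(\lambda_{\min}(H_p)+\lambda_{\max}(H_p))$ and has the stated value. □
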